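\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\StackSPT}{\textsc{StackSPT}\xspace}
\newcommand{\Choice}{\textsc{Choice}\xspace}
\newcommand{\DEF}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{Stackelberg Shortest Path Tree Game, Smoothed:\\
Exact Pricing under Randomly Perturbed Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg shortest path tree game, a leader prices $k$ edges of a directed graph with $n$ vertices and $m$ edges, and collects the prices along cheapest paths from a root to the other vertices. For constant $k$, Cabello finds optimal prices in $O(m+n^k\log^{k-1}n)$ time.

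We study the game when the toll-free distances to each vertex, from the root and from the heads of the priceable edges, receive independent Gaussian or Gumbel noise of scale $\sigma$. For constant $k$ we give a real-RAM algorithm that always returns an exact optimum of the perturbed game, in expected time $O(m+n\kappa^k\log^C(n\kappa\Phi))$. Here $\kappa=2+\Delta/\sigma$, the number $\Delta$ bounds the toll-free distances from the root, $\Phi$ is the largest ratio between positive demands, and $C$ depends only on $k$. For fixed $\Delta/\sigma$ and polynomially bounded $\Phi$, the time is therefore near-linear for every fixed $k$, on every graph. The shape of the noise matters: with uniform noise and $\Delta/\sigma=O(k)$, detecting a $k$-clique reduces to solving the perturbed game.
\end{abstract}

\section{Introduction}

In a \emph{Stackelberg pricing game} a \emph{leader} announces prices for some edges of a network, after which \emph{followers} buy the cheapest subnetworks that serve their needs. The leader wants to maximize what she is paid. Labb\'e, Marcotte and Savard~\cite{lms} introduced the model for highway tolls and proved it NP-hard. Briest, Hoefer and Krysta~\cite{bhk} gave approximation algorithms for a large class of such games. With a constant number $k$ of priceable edges, toll setting takes polynomial time~\cite{hkmbo,bcn}, but the degree of the known polynomials grows with $k$.

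Bil\`o, Gual\`a, Proietti and Widmayer~\cite{bgpw} introduced the version in which all paths start at one root, and solved it by evaluating $O(n^k)$ candidate price functions. Cabello~\cite{cabello} represented the vertices by points in $\RR^k$ and used range searching to make each evaluation polylogarithmic. The remaining bottleneck is the number of candidates. We show that it can be removed once the distances that define those points are randomly perturbed.

\paragraph{The shortest path tree game.}
An instance of \StackSPT has a directed graph $G$ with $n$ vertices and $m$ edges, a root $r$, and a \DEF{demand} $\phi_v\ge0$ at each vertex $v$. A set $E_P$ of $k$ edges is \DEF{priceable}, and the other edges have fixed positive costs. The leader chooses $p\in\RR_{\ge0}^k$; we allow zero prices so that the optimum is attained. The \DEF{toll} of a path is the sum of the prices on it. The \DEF{revenue}, to be maximized, is
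\[
 \rho(p)=\sum_v\phi_v\cdot(\text{largest toll of a cheapest path from $r$ to $v$}).
\]
One shortest path tree attains all these tolls simultaneously; see~\cite[Section~3]{cabello}.

Vertices of positive demand are \DEF{customers}. We scale their demands to lie in $[1,\Phi]$. Let $d_p$ denote distance under the prices $p$, and $d_\infty$ distance in $G-E_P$. We are given a number $\Delta$ with $d_\infty(r,v)\le\Delta$ for all customers $v$.

\paragraph{The perturbed game.}
Let $t_1,\dots,t_k$ be the heads of the priceable edges and let $t_0=r$. Cutting a path after its last priceable edge gives
\[
 d_p(r,v)=\min_{0\le i\le k}\bigl(d_p(r,t_i)+\mu_{vi}\bigr),\qquad \mu_{vi}=d_\infty(t_i,v).
\]
Thus a customer is described by its demand and $k+1$ distances. We replace these distances by
\[
 c_{vi}=\mu_{vi}+\sigma\xi_{vi},
\]
where the $\xi_{vi}$ are independent and infinite values stay infinite. The customer takes an index $i$ minimizing $d_p(r,t_i)+c_{vi}$ and pays the toll of a cheapest path to $t_i$, with all ties resolved in favor of the leader. The noise is \DEF{Gaussian} if the $\xi_{vi}$ are standard normal, and \DEF{Gumbel} if they have density $\exp(z-e^z)$. These are the error terms of the probit and logit models of travel choice~\cite{train}.

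For $\sigma=0$ this is the original game. For $\sigma>0$ it is again an instance of \StackSPT: move the demand of $v$ to a new sink, and join each $t_i$ to that sink at cost $c_{vi}$ plus a large constant. We never use that the means are distances; they may be any $\mu_{vi}\in[0,\infty]$ with $\mu_{v0}\le\Delta$. In particular, if the customers are already sinks attached directly to the $t_i$, we are doing smoothed analysis~\cite{st} on the costs of the attaching edges. Such networks express envy-free pricing of $k$ items, in unlimited supply, for unit-demand buyers~\cite{ghkkkm}. Perturbing the edges of a general graph would give correlated distances, and we do not treat that model.

\paragraph{Our result and comparison.}
Let $k$ be constant and $\kappa=2+\Delta/\sigma$. For Gaussian or Gumbel noise, we find an optimum of the perturbed game in expected time
\[
 O\bigl(m+n\kappa^k\log^C(n\kappa\Phi)\bigr),
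\]
where $C$ depends only on $k$ (Theorem~\ref{thm:main}). The algorithm is deterministic and correct for every outcome of the noise. We assume nothing about the shape of the expected revenue, which may have flat ridges or many maxima. The constant $C$ is large, and we make no claim of practicality. The bound extends to followers with different origins, provided that each follower has independent noise for each set of priceable edges (Corollary~\ref{cor:general}).

The best published worst-case bound that we know is Cabello's $O(m+n^k\log^{k-1}n)$. For simulated logit or probit customers, the exact breakpoint algorithm of Haering et al.~\cite{haering} likewise has an exponent that grows with the number of prices. Hartline and Koltun~\cite{hk} price a constant number of items in near-linear time, but approximately. A standard route from approximate to exact smoothed algorithms, due to Beier and V\"ocking~\cite{bv}, is to show that inverse polynomial precision identifies the optimum. A grid of that precision has $n^{\Theta(k)}$ points here, so this route does not give our bound.

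In fact, an argument that only uses an upper bound on the density of the noise is unlikely to work. With uniform noise, unit-demand customers and $\kappa=O(k)$, the perturbed game is as hard as the W[1]-complete problem $k$-\textsc{Clique}, under a randomized parameterized reduction (Theorem~\ref{thm:uniform}).

Our algorithm is a branch and bound that rests on three ideas.
\begin{itemize}
\item In a small cell of price space where at most $\ell$ customers change their route, the revenue differs from a low-degree polynomial by the contribution of roughly $\sqrt\ell$ customers. A range tree certifies this in near-linear time for all cells at once.
\item The noise makes the revenue fluctuate by the same order $\sqrt\ell$, so few cells can be that close to the optimum. We prove this one direction at a time, by exposing the noise until only independent coin flips remain.
\item Cells are refined at a different rate in each direction, so that these two quantities stay balanced.
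\end{itemize}
A one-dimensional precedent is the maximization of Brownian motion with polylogarithmically many evaluations; see Grill, Valko and Munos~\cite{gvm}.

\paragraph{Notation.}
We write $p(S)=\sum_{e\in S}p_e$ and $z_+=\max\{z,0\}$. Intervals may be open, closed, half-open or unbounded, and a \DEF{rectangle} is a product of intervals. Algorithms run on a real RAM with arithmetic, square roots and comparisons. Hidden constants, including those in exponents, may depend on $k$ unless we say otherwise.

\section{Range searching, polynomials and coins}

We need range trees~\cite{bentley} in a form that also accounts for the empty space between the points.

\begin{lemma}\label{le:tree}
Let $d$ be constant. Given at most $n$ weighted points in $\RR^d$, we can construct in $O(n\log^dn)$ time a family of \DEF{canonical} rectangles, together with the number and weight of the points in each, with the following property. Every rectangle is a disjoint union of at most $(2\lceil\log_2(2n+1)\rceil+2)^d$ pieces, each of which is canonical or lies in a canonical rectangle without points.
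\end{lemma}
\begin{proof}
The first coordinates cut $\RR$ into at most $2n+1$ atoms: the coordinates themselves and the remaining open intervals. Build a balanced binary tree on the atoms. For the interval $I$ of each node, apply the construction to the other $d-1$ coordinates of the points above $I$, and multiply the resulting rectangles by $I$. For an empty point set, the only canonical rectangle is the whole space. Any interval consists of at most $2\lceil\log_2(2n+1)\rceil$ node intervals and two parts of open atoms, and there are no points above an open atom. The claims follow by induction.
\end{proof}

\begin{theorem}[Renegar~\cite{renegar}]\label{thm:renegar}
A first-order sentence over the reals with a constant number of variables and $s$ polynomial inequalities of degree at most $d$ can be decided with $(sd)^{O(1)}$ arithmetic operations, comparisons, and evaluations of its Boolean formula.
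\end{theorem}

The next lemma bounds the number of near-ties for a maximum. Its first step is the double counting behind Sperner's theorem.

\begin{lemma}\label{le:coins}
Let $\Lambda,R$ be positive integers, let $\delta>0$, and let $T\le e^\Lambda$. Let $Y_1,\dots,Y_T$ be real functions of disjoint sets of independent fair coins, each set having at least $256R^2\Lambda$ coins. Suppose that changing any $R$ coins of $Y_\tau$ from $0$ to $1$ always increases $Y_\tau$ by more than $\delta$. Then, with probability at least $1-2e^{-\Lambda}$, only $O(\Lambda)$ indices $\tau$ satisfy $Y_\tau\ge\max_{\tau'}Y_{\tau'}-\delta$.
\end{lemma}
\begin{proof}
Suppose that $Y_\tau$ has $M$ coins, and call the outcomes with $l$ ones layer $l$. Raising $R$ random zeros of a uniform outcome in layer $l$ gives a uniform outcome in layer $l+R$. Hence, for any $a$, the fraction of layer $l+R$ with $Y_\tau>a$ is at least the fraction of layer $l$ with $Y_\tau\ge a-\delta$. For $l\le M/2+\sqrt{\Lambda M}$ we have
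\[
 \binom M{l+R}\Big/\binom Ml\ \ge\ \Bigl(1-\frac{4(\sqrt{\Lambda M}+R)}M\Bigr)^R\ \ge\ \frac12 .
\]
The higher layers have probability at most $e^{-\Lambda}$ by Hoeffding's inequality. Therefore
\[
 \Pr[Y_\tau\ge a-\delta]\le2\Pr[Y_\tau>a]+e^{-\Lambda}.
\]

We may assume $T\ge\Lambda$. The variables take finitely many values, so there is a largest $a$ with $\sum_\tau\Pr[Y_\tau\ge a]\ge\Lambda$. By independence, $\max_\tau Y_\tau\ge a$ with probability at least $1-e^{-\Lambda}$. By the choice of $a$ we have $\sum_\tau\Pr[Y_\tau>a]<\Lambda$. Thus the expected number of indices with $Y_\tau\ge a-\delta$ is at most $2\Lambda+1$, and a Chernoff bound finishes the proof.
\end{proof}

\section{Routes, tiles and regions}\label{sec:regions}

Most of the work is done on the following problem, which we call \Choice. There is a constant number $K$ of \DEF{routes}. Route $i$ has toll $x_i(p)=p(S_i)$ for a given $S_i\subseteq E_P$. There are at most $n$ customers. Customer $v$ has a demand $\phi_v\in[1,\Phi]$ and costs $c_{vi}=\mu_{vi}+\sigma\xi_{vi}$, not all infinite, with independent Gaussian or Gumbel noise. It takes a route minimizing $c_{vi}+x_i(p)$, breaking ties towards a larger toll, and pays $\phi_v$ times that toll. We maximize the total payment $\rho(p)$ over a polytope $P\subseteq[0,\Delta]^k$, which is given by $O(1)$ inequalities and does not depend on the noise. The tie rule makes $\rho$ upper semicontinuous, so the maximum exists. Hidden constants may now also depend on $K$ and on the number of inequalities.

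Put $\Lambda=\lceil C_0\ln(n\kappa\Phi)\rceil$, where the large constant $C_0$ will be chosen last. Until then, hidden constants do not depend on $C_0$. An event holds \DEF{with high probability} if it fails with probability at most $(n\Lambda)^{O(1)}e^{-\Lambda}$. We choose the unit of money so that $\sigma=100\Lambda$; then $\Delta\le100\Lambda\kappa$.

Let $J=[-\Lambda,\Lambda]$ for Gaussian noise and $J=[-\Lambda,\ln\Lambda]$ for Gumbel noise. A value of a finite cost $c_{vi}$ is \DEF{typical} if it lies in $\mu_{vi}+\sigma J$.

\begin{lemma}\label{le:noise}
A finite cost is typical with probability at least $1-2e^{-\Lambda}$. Its density $f$ is at most $1$. For every typical value $a$ we have $f(a+z)=f(a)e^{\psi(z)}$, where $\psi$ is entire and $|\psi(z)|\le1/6$ for complex $|z|\le4$. Moreover, on $[-1,1]$ the function $e^\psi$ is within $4^{-\Lambda}$ of a polynomial of degree $\Lambda$.
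\end{lemma}
\begin{proof}
The first two claims are immediate from the two distributions. The density of $\xi_{vi}$ is $e^{-W}$, where $W'(z)=z$ or $W'(z)=e^z-1$. In both cases $|W'|\le4\Lambda$ within complex distance $1$ of $J$. Hence $|\psi(z)|\le4\Lambda|z|/\sigma\le1/6$. The last claim follows from Cauchy's estimates for the Taylor coefficients of $e^\psi$ on the circle of radius $4$.
\end{proof}

Cover $[0,\Delta]^k$ by $O((\Lambda\kappa)^k)$ cubes of side $1/k$, called \DEF{tiles}. In a tile with lower corner $p^0$, put $y_i(p)=x_i(p)-x_i(p^0)\in[0,1]$. We cover the part of $P$ in this tile by closed polytopes, called \DEF{regions}, by making the following choices in all possible ways.
\begin{itemize}
\item Fix the order of $y_1,\dots,y_K$.
\item Fix the order of the tolls, and renumber the routes so that $x_1\le\dots\le x_K$.
\item For each \DEF{gap} $g_s=x_{s+1}-x_s$, fix a power of two $\gamma_s\ge\gamma_{\min}:=4^{-\Lambda}$. Require $g_s\le\gamma_s$, and also $g_s\ge\gamma_s/2$ unless $\gamma_s=\gamma_{\min}$.
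\end{itemize}
There are $\Lambda^{O(1)}$ nonempty regions per tile, and they do not depend on the noise. From now until Section~\ref{sec:algorithm} we fix one region $Q$ and let $\rho^*=\max_Q\rho$. Within $Q$ we may break ties towards the larger index.

Put $b_{vi}=c_{vi}+x_i(p^0)$; we call a value of $b_{vi}$ typical if the corresponding value of $c_{vi}$ is typical. In the tile, customer $v$ only takes routes from
\[
 A_v=\{i: b_{vi}\le\textstyle\min_jb_{vj}+1\}.
\]
For $i<j$ define
\[
 u_{ij}(p)=y_j(p)-y_i(p)\in[-1,1],\qquad \gamma_{ij}=\max_{i\le s<j}\gamma_s .
\]
For finite $b_{vi},b_{vj}$, the \DEF{threshold} of $v$ is $\theta_{vij}=b_{vi}-b_{vj}$. The customer prefers $j$ to $i$ exactly when $u_{ij}(p)\le\theta_{vij}$.

For $w=1,2,4,\dots$, \DEF{class} $w$ consists of the customers with $w\le\phi_v<2w$. There are $O(\Lambda)$ classes. Let $H_{sw}(p)$ be the total demand of the customers of class $w$ that take a route of index greater than $s$. Writing each toll as $x_1$ plus a sum of gaps, we get
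\begin{equation}\label{eq:revenue}
 \rho(p)=x_1(p)\sum_v\phi_v+\sum_{s,w}g_s(p)H_{sw}(p).
\end{equation}

\section{A certified polynomial model}

Let $a_v$ be the least index minimizing $b_{vi}$. A \DEF{group} $\Gamma$ is the set of customers with a given class $w$, a given $A_v=A$ and a given $a_v=a$. We consider only nonempty groups with $|A|\ge2$, since customers with $|A_v|=1$ never change their route. There are $O(\Lambda)$ groups. A customer $v\in\Gamma$ is represented by the point $z_v=(b_{vi}-b_{va})_{i\in A}$ in the cube
\[
 Z=\{z\in[0,1]^A:z_a=0\},
\]
which has dimension $d=|A|-1$. A \DEF{range} is a subset of $Z$ obtained by restricting each difference $z_i-z_j$ to an interval. For a range $B$, let $\#(B)$ and $\phi(B)$ be the number and the total demand of the points of $\Gamma$ in $B$.

\begin{lemma}\label{le:certificate}
For a group $\Gamma$ of class $w$ we can compute, in time $n\Lambda^{O(1)}$, a number $L_\Gamma$ and a polynomial $q_\Gamma$ of degree at most $\Lambda$ in each variable such that every range $B$ satisfies
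\begin{equation}\label{eq:certificate}
 \Bigl|\phi(B)-\int_Bq_\Gamma\Bigr|\le L_\Gamma\,w\sqrt{\#(B)+1}.
\end{equation}
This holds for every outcome of the noise. With high probability, $L_\Gamma\le\Lambda^{O(1)}$ for all groups.
\end{lemma}
\begin{proof}
We use the classical orthogonal series estimator of a density. Let $\pi_\alpha$, $\alpha\in\{0,\dots,\Lambda\}^d$, be the orthonormal products of Legendre polynomials on $Z$. They satisfy $\|\pi_\alpha\|_\infty\le(2\Lambda+1)^{d/2}$. Compute
\[
 q^*=\sum_\alpha\Bigl(\sum_{v\in\Gamma}\phi_v\pi_\alpha(z_v)\Bigr)\pi_\alpha .
\]
Use Theorem~\ref{thm:renegar} to test whether $q^*\ge0$ on $Z$. Set $q_\Gamma=q^*$ if so, and $q_\Gamma=0$ otherwise.

Map each point to the vector of its differences $z_i-z_j$, so that ranges are preimages of rectangles, and apply Lemma~\ref{le:tree}. Each canonical range is a polytope of constant complexity, over which $q_\Gamma$ can be integrated in time $\Lambda^{O(1)}$ by triangulation. We can therefore compute the least $L_0$ for which \eqref{eq:certificate} holds on all canonical ranges. Since $q_\Gamma\ge0$, its integral over any part of a canonical range without points lies in $[0,L_0w]$. Hence \eqref{eq:certificate} holds on all ranges when $L_\Gamma$ is $L_0$ times the bound on the number of pieces in Lemma~\ref{le:tree}.

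It remains to bound $L_0$. Condition on $A_v$, $a_v$ and $b_{va_v}$ for all $v$; this determines the groups. The values $b_{vi}$ with $i\in A_v\setminus\{a_v\}$ are still independent, and each has its original distribution restricted to $[b_{va_v},b_{va_v}+1]$. With high probability each of these intervals contains a typical value, and we assume so. By Lemma~\ref{le:noise}, the density $f_v$ of $z_v$ is then $\Theta(1)$ throughout $Z$, and is within $O(4^{-\Lambda})$ of a polynomial of degree at most $\Lambda$ in each variable.

Put $f=\sum_{v\in\Gamma}\phi_vf_v$. Then $f=\Theta(w|\Gamma|)$ on $Z$, and $f$ is within $O(w)$ of such a polynomial. The expectation of $q^*$ is the orthogonal projection of $f$ onto the span of the $\pi_\alpha$. This projection has norm at most $\sum_\alpha\|\pi_\alpha\|_\infty^2=\Lambda^{O(1)}$ with respect to $\|\cdot\|_\infty$. Applying Hoeffding's inequality to each coefficient of $q^*$, we get with high probability
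\[
 \|q^*-f\|_\infty\le\Lambda^{O(1)}w\sqrt{|\Gamma|}.
\]
The same bound holds for $q_\Gamma$. Indeed, if $q^*$ is negative somewhere, then $\|f\|_\infty=O(\min f)=O(\|q^*-f\|_\infty)$.

There are $n^{O(1)}$ ranges whose intervals have endpoints in $\frac1n\mathbb Z\cap[-1,1]$. By Bernstein's inequality, with high probability they all satisfy
\[
 \Bigl|\phi(B)-\int_Bf\Bigr|=O\bigl(w\sqrt{\Lambda|\Gamma|\vol B}+w\Lambda\bigr),
 \qquad |\Gamma|\vol B=O(\#(B)+\Lambda).
\]
Any range lies between two of these ranges whose volumes differ by $O(1/n)$, so both estimates extend to all ranges. Replacing $f$ by $q_\Gamma$ adds an error of at most $\Lambda^{O(1)}w\sqrt{|\Gamma|}\vol B\le\Lambda^{O(1)}w\sqrt{|\Gamma|\vol B}$. Together these bounds give $L_0\le\Lambda^{O(1)}$.
\end{proof}

Say that $z\in Z$ \DEF{takes} route $i$ at $p$ if $i$ is the largest index in $A$ minimizing $z_i+y_i(p)$. For $z=z_v$ this is the route of $v$. Define
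\[
 \widetilde H_{sw}(p)=\sum_{\Gamma\text{ of class }w}\ \int_{\{z\,:\,z\text{ takes a route}\,>s\text{ at }p\}}q_\Gamma .
\]

\begin{lemma}\label{le:polynomial}
On $Q$, the function $\widetilde H_{sw}$ is a polynomial of degree $O(\Lambda)$. It can be computed from the $q_\Gamma$ in time $\Lambda^{O(1)}$.
\end{lemma}
\begin{proof}
Fix a group and a monomial of $q_\Gamma$, and ignore null sets. Route $a$ is taken when $(y_a-y_j)_+\le z_j\le1$ for all $j\ne a$. A route $i\ne a$ is taken when
\[
 0\le z_i\le(y_a-y_i)_+\quad\text{and}\quad(z_i+y_i-y_j)_+\le z_j\le1\ \text{ for all }j\ne a,i.
\]
All these limits lie in $[0,1]$. Split the interval of $z_i$ at the values $y_j-y_i$. As the order of the $y_j$ is fixed on $Q$, we obtain a fixed list of $O(1)$ iterated integrals with limits affine in $p$ and $z_i$.
\end{proof}

We now subdivide $Q$ according to an \DEF{accuracy} $\eps$, which is always a power of two. For a class $w$ and routes $i<j$, let $\Theta_{wij}$ be the sorted list, with repetitions, of the thresholds $\theta_{vij}$ of the customers of class $w$ with $i,j\in A_v$. Put
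\[
 \ell_{wij}=\max\bigl\{1,(\eps/w\gamma_{ij})^2\bigr\},
\]
a power of four, and \DEF{mark} every $\ell_{wij}$-th element of $\Theta_{wij}$. For the pair $i<j$, the marks of all classes cut $\RR$ into single points and open intervals, which we call its \DEF{$\eps$-intervals}. An open one contains at most $\ell_{wij}-1$ elements of $\Theta_{wij}$. An \DEF{$\eps$-cell} is a nonempty subset of $Q$ obtained by restricting each $u_{ij}$ to one of its $\eps$-intervals. The $\eps$-cells partition $Q$.

Put $L=1+2K^3\sum_\Gamma L_\Gamma$.

\begin{lemma}\label{le:model}
For an $\eps$-cell $X$ we can compute, in time $n\Lambda^{O(1)}$, a polynomial $F_X$ of degree $O(\Lambda)$ such that $|\rho-F_X|\le L\eps$ on $X$.
\end{lemma}
\begin{proof}
Choose $p'\in X$ and compute all $H_{sw}(p')$. We obtain $F_X$ from \eqref{eq:revenue} by replacing $H_{sw}(p)$ with
\[
 \begin{cases}
 H_{sw}(p')&\text{if }w\gamma_s>\eps,\\
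 H_{sw}(p')+\widetilde H_{sw}(p)-\widetilde H_{sw}(p')&\text{if }w\gamma_s\le\eps.
 \end{cases}
\]

Let $p\in X$. For a group of class $w$ and routes $i<j$ in its set $A$, let $B^+_{ij}$ be the set of points that take $i$ at $p'$ and $j$ at $p$. Define $B^-_{ij}$ in the same way with $p$ and $p'$ exchanged. Both sets are ranges, and
\[
 H_{sw}(p)-H_{sw}(p')=\sum_{\Gamma\text{ of class }w}\ \sum_{i\le s<j}\bigl(\phi(B^+_{ij})-\phi(B^-_{ij})\bigr).
\]
The same identity holds for $\widetilde H_{sw}$, with integrals of $q_\Gamma$ in place of demands. A customer in $B^+_{ij}$ has $u_{ij}(p)\le\theta_{vij}<u_{ij}(p')$. So the $\eps$-interval containing $u_{ij}(p)$ and $u_{ij}(p')$ is open and contains its threshold. The same applies to $B^-_{ij}$, and therefore $\#(B^\pm_{ij})+1\le\ell_{wij}$.

Note that $\gamma_{ij}\ge\gamma_s$ for $i\le s<j$. If $w\gamma_s>\eps$, then $\ell_{wij}=1$ for all these pairs, and $H_{sw}(p)=H_{sw}(p')$. Otherwise $\sqrt{\ell_{wij}}\le\eps/w\gamma_s$. By \eqref{eq:certificate} and $0\le g_s\le\gamma_s$, each range then contributes at most $L_\Gamma\eps$ to $|\rho(p)-F_X(p)|$. Each group has at most $2K^3$ such contributions.
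\end{proof}

\section{Few cells are nearly optimal}

In this section $D\ge1$ is a number that does not depend on the noise. A point $p\in Q$ is \DEF{nearly optimal} at accuracy $\eps$ if $\rho(p)\ge\rho^*-D\eps$. We first look at these points in a single direction.

\begin{lemma}\label{le:isolation}
Fix $\eps$, a class $w$ and routes $i<j$, and let $\ell=\ell_{wij}$. With high probability, the values of $u_{ij}$ at the nearly optimal points are covered by $O(\Lambda)$ intervals, each containing $O(D^2\Lambda\ell)$ elements of $\Theta_{wij}$.
\end{lemma}
\begin{proof}
Write $u=u_{ij}$ and $\theta_v=\theta_{vij}$. If $\gamma_{ij}=\gamma_{\min}$, then $u(Q)$ is a fixed interval of length at most $K4^{-\Lambda}$. Each threshold has density at most $1$, so with high probability this interval contains none. We may thus assume $\gamma_{ij}>\gamma_{\min}$, and then
\begin{equation}\label{eq:gap}
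 x_j-x_i\ge\gamma_{ij}/2\quad\text{on }Q.
\end{equation}

Call a customer of class $w$ \DEF{relevant} if $\{i,j\}\subseteq A_v$, and \DEF{pure} if $\{i,j\}=A_v$. Let $\lambda$ be the expected number of relevant customers and put $M=2^{16}D^2\Lambda\ell$. If $\lambda<M$, then $|\Theta_{wij}|=O(M)$ with high probability and one interval suffices. Otherwise partition $[-1,1]$ into $T=\lfloor\lambda/M\rfloor$ consecutive intervals $I_1,\dots,I_T$ of equal length. Note that $M\le\lambda/T\le2M$.

\emph{Each interval has $\Theta(M)$ relevant and $\Theta(M)$ pure customers.}
Suppose that $I_{\tau'}=I_\tau+\delta$, up to an endpoint, so $|\delta|<2$. Take an outcome in which $v$ is relevant, $\theta_v\in I_\tau$, and $b_{vi},b_{vj}$ are typical. Decrease $b_{vi}$ by $3-\delta/2$ and $b_{vj}$ by $3+\delta/2$. The threshold moves to $I_{\tau'}$. Both amounts lie in $(2,4)$, so $v$ becomes pure, and by Lemma~\ref{le:noise} the joint density is multiplied by at least $e^{-1/3}\ge1/2$. Hence
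\[
 \Pr[v\text{ relevant},\ \theta_v\in I_\tau]\le2\Pr[v\text{ pure},\ \theta_v\in I_{\tau'}]+4e^{-\Lambda}.
\]
Sum over $v$, using $4ne^{-\Lambda}\le1$. Averaging over $\tau'$ shows that each interval holds at most $4M+1$ thresholds of relevant customers in expectation. Averaging over $\tau$ shows that it holds at least $(M-1)/2$ thresholds of pure customers in expectation. By Chernoff bounds, with high probability each interval holds $O(M)$ of the former and at least $M/4$ of the latter.

\emph{Turning pure customers into coins.}
Fix a residue modulo $3$ and consider only the indices $\tau\in\{2,\dots,T-1\}$ with this residue. A pure customer \DEF{belongs to $\tau$} if $\theta_v\in I_{\tau-1}\cup I_{\tau+1}$; it belongs to at most one index. Pair each cost vector of such a customer that has $\theta_v\in I_{\tau-1}$ with the vector that has threshold $\theta_v+4/T\in I_{\tau+1}$, the same value of $\min\{b_{vi},b_{vj}\}$, and the same costs on the other routes. This pairing preserves purity. It also preserves Lebesgue measure, because $(b_{vi},b_{vj})\mapsto(\min\{b_{vi},b_{vj}\},\theta_v)$ does.

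Reveal all costs, except that for a customer belonging to some $\tau$ reveal only the pair containing its cost vector. What remains is one independent coin for each such customer, with value $1$ when $\theta_v\in I_{\tau+1}$. With high probability every revealed pair has a member whose costs are typical. The two members differ in at most two costs, by at most $2$ in each. By Lemma~\ref{le:noise}, every coin then has a bias $\beta\in[1/4,3/4]$.

Such a coin can be generated by tossing, with equal probability, either a fair coin or a coin of bias $2\beta-1/2$. Reveal these choices, and the outcomes of the coins of the second kind. With high probability every $\tau$ is left with at least $M/16$ independent fair coins.

\emph{Comparing the intervals.}
Discard the indices for which $I_\tau$ misses $u(Q)$, and for the others put
\[
 Y_\tau=\sup\{\rho(p):p\in Q,\ u(p)\in I_\tau\}\le\rho^*.
\]
Suppose that $u(p)\in I_\tau$. A customer belonging to another index has both of its possible thresholds on the same side of $I_\tau$, so its coin does not affect $\rho(p)$. A customer belonging to $\tau$ takes route $j$ if its coin is $1$ and route $i$ if it is $0$. Thus $Y_\tau$ depends only on the coins of $\tau$, and by \eqref{eq:gap} raising one coin increases it by at least $w\gamma_{ij}/2$.

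Put $R=\lceil2D\sqrt\ell\rceil+1\le4D\sqrt\ell$. Since $\eps\le w\gamma_{ij}\sqrt\ell$, raising $R$ coins increases $Y_\tau$ by more than $D\eps$. Moreover $M/16\ge256R^2\Lambda$ and $T\le n$. By Lemma~\ref{le:coins}, with high probability only $O(\Lambda)$ indices have $Y_\tau\ge\rho^*-D\eps$. Their intervals, taken for all three residues and together with $I_1$ and $I_T$, form the required cover.
\end{proof}

\begin{lemma}\label{le:few}
Fix $\eps$. With high probability, only $(D\Lambda)^{O(1)}$ of the $\eps$-cells contain a nearly optimal point.
\end{lemma}
\begin{proof}
Fix $i<j$ and let $U$ be the set of values of $u_{ij}$ at the nearly optimal points. Each interval in Lemma~\ref{le:isolation} contains $O(D^2\Lambda)$ marks of class $w$. Hence the marks of one class cut $U$ into $O(D^2\Lambda^2)$ nonempty parts. When partitions of a linearly ordered set into intervals are overlaid, the number of parts is at most the sum of their numbers of parts. So $U$ meets $O(D^2\Lambda^3)$ of the $\eps$-intervals. A cell is determined by one such interval for each of the $\binom K2$ pairs.
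\end{proof}

\section{Algorithm for computing optimal prices}\label{sec:algorithm}

\begin{theorem}\label{thm:choice}
Let $k$ and $K$ be constants. There is a deterministic algorithm that solves every instance of \Choice exactly. Under independent Gaussian or Gumbel noise of scale $\sigma$, its expected running time is $O(n\kappa^k\log^C(n\kappa\Phi))$, where $\kappa=2+\Delta/\sigma$ and $C$ is a constant.
\end{theorem}
\begin{proof}
We maximize $\rho$ on each region $Q$ and return the best answer. For a region, first compute the sorted lists $\Theta_{wij}$, the polynomials $\widetilde H_{sw}$ and the number $L$. Start with the least accuracy $\eps\ge2n\Phi\max_s\gamma_s$. At this accuracy there are no marks, and our list of cells consists of $Q$ alone. While $\eps>\gamma_{\min}$, repeat the following steps.
\begin{enumerate}
\item Halve $\eps$, and replace each cell in the list by the $\eps$-cells that it contains.
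\item Compute $F_X$ for every cell $X$ in the list.
\item Keep $X$ exactly when some $p\in X$ satisfies $F_X(p)+2L\eps\ge F_{X'}(p')$ for all $X'$ in the list and all $p'\in X'$. Decide this with Theorem~\ref{thm:renegar}.
\end{enumerate}
At the end, evaluate $\rho$ at all vertices of the closures of the remaining cells and take the best one.

Step~1 is well defined because halving $\eps$ divides each $\ell_{wij}$ by $4$ or leaves it equal to $1$. Old marks are thus retained, and an old open interval receives at most three new marks per class. In particular, a cell splits into $\Lambda^{O(1)}$ cells. There are $O(\Lambda)$ rounds.

For correctness, let $p^*\in Q$ be optimal. By Lemma~\ref{le:model}, its cell $X^*$ satisfies
\[
 F_{X^*}(p^*)+2L\eps\ge\rho^*+L\eps\ge F_{X'}(p')
\]
for all $X'$ and $p'\in X'$, so it is never discarded. When $\eps=\gamma_{\min}$ all elements of all lists are marked. No customer then changes its route within a cell, and $\rho$ agrees on $X^*$ with a linear function. That function is at least $\rho^*$ at some vertex of the closure of $X^*$. By upper semicontinuity, so is $\rho$.

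For the running time, consider a cell $X$ kept in step~3 and its witness $p$. Then
\[
 \rho(p)\ge F_X(p)-L\eps\ge F_{X^*}(p^*)-3L\eps\ge\rho^*-4L\eps .
\]
By Lemma~\ref{le:certificate} there is a number $D=\Lambda^{O(1)}$, independent of the noise, such that $4L\le D$ with high probability. Apply Lemma~\ref{le:few} with this $D$ to each of the $O(\Lambda)$ accuracies. With high probability the list always has $\Lambda^{O(1)}$ cells, and the region takes time $n\Lambda^{O(1)}$.

For every outcome of the noise there are at most $(2n+1)^{K^2}$ cells at any accuracy, and the region takes time $(n\Lambda)^{O(1)}$. The exceptional outcomes therefore contribute $(n\Lambda)^{O(1)}e^{-\Lambda}$ to the expectation. This is at most $\Lambda^{O(1)}$ when $C_0$ is large enough. Summing over the $\kappa^k\Lambda^{O(1)}$ regions gives the bound.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k$ be constant. Consider an instance of \StackSPT with $n$ vertices, $m$ edges and $k$ priceable edges, whose customers have demands in $[1,\Phi]$ and satisfy $d_\infty(r,v)\le\Delta$. Perturb the distances $d_\infty(t_i,v)$ by independent Gaussian or Gumbel noise of scale $\sigma$, and let $\kappa=2+\Delta/\sigma$. A deterministic algorithm, given $\Delta$ and $\sigma$, always finds optimal prices for the perturbed game. Its expected running time is
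\[
 O\bigl(m+n\kappa^k\log^C(n\kappa\Phi)\bigr),
\]
where $C$ depends only on $k$.
\end{theorem}
\begin{proof}
We first bound the prices. Put $\Delta'=\Delta+3\Lambda\sigma$ and test whether $c_{v0}-\min_ic_{vi}<\Delta'$ for all customers. The test succeeds if all finite costs are typical, so it fails with probability $O(ne^{-\Lambda})$. If it fails, take the arrangement in $\RR^k_{\ge0}$ formed by the coordinate hyperplanes and the $O(n)$ hyperplanes on which a customer is indifferent between two sets of priceable edges. The revenue is bounded, upper semicontinuous and linear on each face, so some vertex is optimal. We try all vertices in time $n^{O(1)}$, which for large $C_0$ adds $O(1)$ to the expectation. If the test succeeds, no customer accepts a toll of $\Delta'$ or more. Lowering larger prices to $\Delta'$ then has no effect, and we may assume $p\in[0,\Delta']^k$.

For $S\subseteq E_P$, let $W_i(S)$ be the distance from $r$ to $t_i$ when the edges of $S$ are free and the other priceable edges are deleted. All these numbers are found in $O(m+n\log n)$ time. We have
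\[
 d_p(r,t_i)=\min_S\bigl(W_i(S)+p(S)\bigr),
\]
and the largest toll of a cheapest path to $t_i$ is the largest $p(S)$ among the minimizers. (If the path of a minimizer omits an edge of $S$, that edge has price zero.) An unreachable $t_i$ can be ignored.

For each of the $O(1)$ tuples $(S_0,\dots,S_k)$, let $P$ be the polytope of those $p\in[0,\Delta']^k$ for which every $S_i$ is a minimizer for $t_i$. Apply Theorem~\ref{thm:choice} to $P$, with tolls $p(S_i)$ and costs $W_i(S_i)+c_{vi}$. On $P$, the revenue of this instance is at most the revenue of the perturbed game. Equality holds at $p$ when each $S_i$ has the largest price among the minimizers. Hence the best of the $O(1)$ answers is optimal. Since $\Delta'/\sigma=O(\kappa\Lambda)$, the time bound follows.
\end{proof}

\begin{corollary}\label{cor:general}
Let $k$ be constant. Suppose that each of $n$ followers has a demand in $[1,\Phi]$ and a given fixed cost $\mu_v(S)\in[0,\infty]$ for each set $S$ of priceable edges, with $\mu_v(\emptyset)\le\Delta$. Each follower buys a set minimizing cost plus price, with ties in favor of the leader. If all these costs receive independent Gaussian or Gumbel noise of scale $\sigma$, then exactly optimal nonnegative prices can be found in expected time $O(n\kappa^k\log^C(n\kappa\Phi))$, where $\kappa=2+\Delta/\sigma$ and $C$ depends only on $k$.
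\end{corollary}
\begin{proof}
Bound the prices as in the previous proof, and apply Theorem~\ref{thm:choice} with $K=2^k$.
\end{proof}

\section{Uniform noise}

We used the analyticity of the noise to approximate densities by polynomials. We now show that noise with a bounded but discontinuous density can leave the game hard. The reason is that a suitable mixture of means undoes its averaging.

\begin{theorem}\label{thm:uniform}
Given $k\ge2$ and a graph with $N$ vertices, we can construct a number $\rho_0$ and an instance of \StackSPT with $k$ priceable edges, demands in $\{0,1\}$ and $\Delta=2k+6$ that have the following property. Perturb the instance with $\sigma=1$ and independent $\xi_{vi}$ uniform on $[-\frac12,\frac12]$. Then, with probability at least $0.99$, the optimal revenue exceeds $\rho_0$ if and only if the graph has a $k$-clique. The construction takes time $f(k)N^c$, for a computable $f$ and an absolute constant $c$.
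\end{theorem}
\begin{proof}
Let the vertices be $1,\dots,N$. By adding isolated vertices we may assume that $N$ is large in terms of $k$. Put $B=2k+1$, $\delta=1/(6N^3)$, $\eta=\delta^3$, and $p_0=0$.

\emph{Encoding a clique.}
We use the standard Sidon sequence $s(v)=v+2Nv^2$. For $v\ne v'$, the difference $s(v)-s(v')=(v-v')(1+2N(v+v'))$ is nonzero. It determines $v-v'$ by its residue modulo $2N$, and hence it determines $v$ and $v'$. For $1\le j\le k$ and $1\le i<j$, let
\[
 U_{0j}=\{2j+\delta s(v):1\le v\le N\},\qquad
 U_{ij}=\{2(j-i)+\delta(s(v)-s(v')):v,v'\text{ adjacent}\}.
\]
For $0\le i<j\le k$ define the $C^3$ function
\[
 h_{ij}(x)=\sum_{u\in U_{ij}}\bigl(1-16(x-u)^2/\delta^2\bigr)_+^4 .
\]
The summands have disjoint supports of radius $\delta/4$ inside $[1,B]$, so $0\le h_{ij}\le1$. Put $h(p)=\sum_{i<j}h_{ij}(p_j-p_i)$.

A clique $v_1,\dots,v_k$ gives the \DEF{clique prices} $p_j=2j+\delta s(v_j)$, at which $h=\binom{k+1}2$. Conversely, suppose that all terms of $h(p)$ are positive. Then each $p_j$ is within $\delta/4$ of some $2j+\delta s(v_j)$. Each integer $s(v_j)-s(v_i)$ is within $3/4$ of $s(v)-s(v')$ for some adjacent $v,v'$, and so equals it. Hence the $v_j$ form a clique. Without a clique we therefore have $h\le\binom{k+1}2-1$ everywhere.

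\emph{Undoing the noise.}
Let $\Psi(z)=\Pr[\xi-\xi'\ge z]$ for independent uniform $\xi,\xi'$ on $[-\frac12,\frac12]$. Then
\begin{equation}\label{eq:spline}
 \sum_{l\ge1}l\,\Psi(l-z)=\tfrac12z_+^2 .
\end{equation}
Indeed, both sides vanish for $z\le0$, and the derivative of the left side is the piecewise linear interpolation of $z_+$ at the integers.

For $x>0$ put $G_{ij}(x)=(a_i+\eta h_{ij}(x))/x$, where $a_i=a$ for $i\ge1$ and $a_0=7ak(B+7)$. The third derivative of $\eta h_{ij}(x)/x$ is bounded by an absolute constant and vanishes outside $[1,B]$. So we can choose $a$, depending only on $k$, such that $0\le-G_{ij}'''(x)\le12a_i/x^4$. Let $\nu_{ij}$ be the measure on $[0,\infty)$ with density $-\sum_{l\ge1}l\,G_{ij}'''(y+l)$. Its mass $|\nu_{ij}|$ is at most $\sum_l4a_i/l^2<7a_i$.

Taylor's formula gives $G_{ij}(x)=-\int_0^\infty G_{ij}'''(b)\frac12(b-x)_+^2\,db$. Insert \eqref{eq:spline}, substitute $b=y+l$ in the $l$th term, and drop the part with $y<0$. That part is nonnegative, and it vanishes for $x\ge1$. We obtain
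\begin{equation}\label{eq:demand}
 \int\Psi(x-y)\,d\nu_{ij}(y)\le G_{ij}(x)\quad\text{for }x>0,\text{ with equality for }x\ge1 .
\end{equation}

\emph{The network.}
The priceable edges go from $r$ to $t_1,\dots,t_k$. A customer of type $(i,j)$ with parameter $y$ is a sink with an edge of cost $1$ from $t_j$ and an edge of cost $1+y$ from $t_i$. If $i\ge1$, it also has an edge of cost $B+3$ from $r$. After the perturbation it prefers $t_j$ to $t_i$ with probability $\Psi(p_j-p_i-y)$.

We first describe a continuous population. The parameters of type $(i,j)$ are distributed according to $\nu_{ij}$, with two changes. First, from each type $(0,j)$ remove mass $\lambda_j=\sum_{l>j}|\nu_{jl}|\le7ak$ with parameters at least $B+6$. There is enough such mass, by \eqref{eq:demand} at $x=B+7$. Second, in all types, lower every parameter above $B+4$ to $B+4$. This never increases $\Psi(x-y)$, and leaves it unchanged for $x\le B$. It also ensures $d_\infty(r,v)\le B+5=\Delta$.

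A customer of type $(i,j)$ with $i\ge1$ never pays more than $B+3$. Its payment is thus at most $\min\{p_i,B+3\}$, plus $(p_j-p_i)_+$ if it prefers $t_j$ to $t_i$. By \eqref{eq:demand}, the expected revenue from this type is at most
\[
 |\nu_{ij}|\min\{p_i,B+3\}+a+\eta h_{ij}(p_j-p_i).
\]
Type $(0,j)$ yields at most $p_j(G_{0j}(p_j)-\lambda_j)$ if $0<p_j\le B+5$, and nothing otherwise. In all cases it yields at most
\[
 a_0+\eta h_{0j}(p_j)-\lambda_j\min\{p_j,B+3\}.
\]
At clique prices both bounds are equalities, because all $p_j-p_i$ lie in $[1,B]$ and no customer with $i\ge1$ uses its edge from $r$. When we add the bounds, the minima cancel. So the expected revenue is at most $ka_0+\binom k2a+\eta h(p)$, with equality at clique prices. This separates graphs with and without a clique by $\eta$.

\emph{A finite population.}
Let $M=N^{10}$. Cut the parameter range of each type into intervals of length $1/M$, and replace the mass $\nu$ of each interval by $M^2\nu\pm1$ customers of demand $1$ at its left endpoint. The masses can be computed to this precision in polynomial time. Payments are bounded and choice probabilities are Lipschitz in $y$. Hence, uniformly in $p$, the expected revenue is within $O(M)$ of $M^2$ times that of the continuous population.

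There are $n=\Theta(M^2)$ customers, and we may assume that all prices are at most $B+6$. A customer uses $t_i$ exactly when its vector of cost differences lies in an orthant determined by $p$, and the finite differences have bounded densities. Apply Hoeffding's inequality to the orthants with corners on a grid of step $1/n$, and place any other orthant between two of these. With probability at least $0.99$, the revenue is then within $O(\sqrt{n\log n})=O(M\sqrt{\log N})$ of its expectation for all $p$.

For large $N$, the two errors together are less than $\eta M^2/2=MN/432$. We can therefore take
\[
 \rho_0=M^2\Bigl(ka_0+\tbinom k2a+\eta\tbinom{k+1}2-\eta/2\Bigr).\qedhere
\]
\end{proof}

\end{document}
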